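# Sample Size Thresholds for Stable Perfect Classification of High Dimensional Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two unknown populations of time series of length $d$, uniformly $\beta$-mixing but not necessarily stationary, with $n$ training observations from each. A classifier is called stably perfect if its error tends to zero as $d\to\infty$, even when the data are finely rounded and a vanishing proportion of entries is corrupted. If any classifier is stably perfect, including one that knows the populations, then one explicit rule is stably perfect with $n=2$. For classifiers that ignore the order of the coordinates, we find a sharp threshold at $n=(\log d)/\Gamma$, where $\Gamma$ is an explicit measure of multivariate information. Above the threshold, a single rule that needs no knowledge of the populations is stably perfect. Below it, a vanishing perturbation reduces all such classifiers to guessing, for infinitely many $d$. When $n=o(\log d)$, they can be stably perfect only if $n=2$ already suffices.

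## 1 Introduction

Gene expression profiles and spectra typically supply thousands of measurements on each of a few dozen subjects. Hall, Marron and Neeman (2005) showed that such High Dimension, Low Sample Size (HDLSS) data can be classified perfectly in the limit where the dimension $d$ grows and the sample size stays fixed. They modelled an observation as a possibly nonstationary time series. They then found conditions, on average means and variances, under which the support vector machine and several other rules succeed.

Two questions lie behind that analysis. When can dimension take the place of sample size, if any rule at all may be used? And when it cannot, how many observations are needed? Means and variances do not settle either question, since two populations may differ only in the way their coordinates act together.

We answer both questions for uniformly $\beta$-mixing series with $n$ training observations per class. No moments, stationarity or parametric form are assumed. We ask that a rule be *stably perfect*: its error must tend to zero even after fine rounding and corruption of a vanishing proportion of the entries. The answer depends on whether the rule uses the order of the coordinates.

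If it does, two observations per class achieve stably perfect classification whenever full knowledge of the populations would (Theorem 1).

Most HDLSS rules ignore the order. For data such as gene expression, an ordering under which the series mixes is usually unknown in any case. For these *order-blind* rules, two observations suffice if the one-dimensional marginals differ on average. Otherwise no sample of size $o(\log d)$ gives stably perfect classification (Theorem 2). Our main result locates the threshold, including its constant, at
$$n=\Gamma^{-1}\log d ,$$
and shows that one rule attains it for all pairs of populations in the model (Theorem 3). Here $\Gamma$ measures the dependence within the most strongly dependent sets of coordinates on which the populations differ.

For known populations, perfect classification is a matter of singularity of measures; see Kakutani (1948) and Rao and Varadarajan (1963). For unknown populations, Chan and Hall (2009) and Aoshima and Yata (2014) removed the bias of distance-based rules. Roy et al. (2022) extended such rules to differences in the distributions of single coordinates, or of groups of coordinates. Ingster, Pouet and Tsybakov (2009) found sharp boundaries for sparse shifts of the mean. Ryabko and Ryabko (2010) classified stationary ergodic series from one training path each, and Qian, Ding and Li (2025) treated second-order differences between locally stationary series. We know of no earlier sharp sample size threshold for a nonparametric class of dependent populations.

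The information measure that we use comes from secret key agreement (Csiszár and Narayan, 2004). The associated partitions were studied by Narayanan (1991), and were used for clustering by Chan et al. (2016) and Raman and Varshney (2018). Thresholds comparing an information with $\log d$ are known for recovery of a hidden matching (Cullina, Mittal and Kiyavash, 2018) or a hidden cycle (Bagaria et al., 2020). A related decomposition governs recovery of planted subgraphs (Lee et al., 2025). Our lower bound must show more than failure of recovery, since a rule might classify well without identifying any dependent set.

Section 2 introduces the threshold through a binary example, and Section 3 gives the general definitions. The rules and theorems appear in Section 4. Their proofs are collected in Section 5.

## 2 A Binary Example

Let the coordinates form $d/2$ independent pairs of fair bits. In the first population the two bits of each pair are equal, and in the second they are opposite. All marginal distributions agree. The pooled sample therefore tends to one regular simplex, and the limiting distances carry no information about class.

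A rule that knows which coordinates are adjacent has an easy task. An order-blind rule sees only an unordered collection of $d$ columns, each containing $2n$ training bits. The partner of a column agrees with it in the first $n$ places and disagrees in the last $n$. About $d\,4^{-n}$ unrelated columns do the same by chance.

If $4^n\gg d$, almost every column identifies its partner, and a new datum can be classified by inspecting the pairs. If $4^n\ll d$, append the new datum to the columns. Each of the $2^{2n+1}$ possible columns then occurs about equally often, whichever population the datum came from. Altering $o(d)$ of its entries removes the remaining difference.

This suggests a threshold at $n=(\log d)/\log 4$, as Section 4.3 confirms. The denominator is the mutual information within a pair, summed over the two populations. In general it must be replaced by a measure of dependence for sets of any size.

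## 3 General Framework

Section 3.1 describes the model and the stability requirement. Section 3.2 defines the constant $\Gamma$. Logarithms are natural, $\|\cdot\|$ is total variation distance, and $\mathrm{KL}$ is relative entropy.

### 3.1 Populations and stable rules

For each $d$, let $P$ and $Q$ be laws on $\mathbb R^d$. We observe $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_n$ from $Q$, where $n=n(d)\ge2$. A new datum $Z$ comes from $P$ or $Q$, with probability $1/2$ each. All these vectors are independent. The following is assumed throughout.

**Mixing assumption.** There is a function $b(r)\to0$ with this property, under each of $P$ and $Q$ and for all $d,t,r$. The joint law of the subvectors indexed by $\{1,\dots,t\}$ and $\{t+r+1,\dots,d\}$ is within $b(r)$, in total variation, of the product of their laws.

Define rounding to *precision* $\ell=1,2,\dots$ by
$$[x]_\ell=\max\{-\ell,\ \min(\ell,\,2^{-\ell}\lfloor 2^\ell x\rfloor)\}.$$
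This takes finitely many values, say $a_\ell$, and $[x]_\ell$ is determined by $[x]_{\ell+1}$. For two vectors, let $h_\ell(x,y)$ be the proportion of coordinates at which their roundings differ.

A *perturbation* replaces the data by random vectors $X_i',Y_i',Z'$. The original and perturbed training samples must be jointly independent of $Z$ and its label, while $Z'$ may depend on everything. The perturbation is *negligible* if, for every fixed $\ell$,
$$E\,h_\ell(Z,Z')+\frac1n\sum_{i=1}^nE\{h_\ell(X_i,X_i')+h_\ell(Y_i,Y_i')\}\to0 .\tag{1}$$
For example, one may round to increasing precision and overwrite $o(d)$ entries of each vector.

A *rule* is a sequence of possibly randomized classifiers, one for each $d$. It is *stably perfect* if its error probability tends to zero under every negligible perturbation. This requirement singles out effects on the scale of a law of large numbers, which is also the scale of the geometric representation.

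A rule is *order-blind* if its decision probabilities are unchanged when one permutation of the coordinates is applied to all $2n+1$ vectors. The support vector machine, distance weighted discrimination, and the centroid and nearest neighbor rules are all order-blind.

We say that a class of rules *fails* if there is a negligible perturbation under which, for infinitely many $d$, every rule in the class has error exactly $1/2$. In such statements the rules may depend on $P$ and $Q$.

### 3.2 Binding strength

Fix a precision $\ell$. For $C\subset\{1,\dots,d\}$, let $P_C$ and $Q_C$ be the laws of the rounded coordinates in $C$. Let $H(C)$ be the sum of their Shannon entropies. The *binding strength* of $C$ is
$$I_\ell(C)=\min_{\mathcal P}\ \frac{\sum_{G\in\mathcal P}H(G)-H(C)}{|\mathcal P|-1},\tag{2}$$
where $\mathcal P$ ranges over partitions of $C$ into at least two parts. Single coordinates are given strength $\infty$. Splitting off one coordinate shows that
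$$I_\ell(C)\le 2\log a_\ell\qquad\text{if } |C|\ge2 .\tag{3}$$

For $0\le\gamma\le\infty$, put
$$D_{\ell,k}(\gamma)=\frac1d\max_{\mathcal G}\sum_{C\in\mathcal G}\|P_C-Q_C\| .\tag{4}$$
The maximum is over families of disjoint sets with $|C|\le k$ and $I_\ell(C)\ge\gamma$. The numerator in (2) equals
$$\mathrm{KL}\Big(P_C\,\Big\|\bigotimes_{G\in\mathcal P}P_G\Big)+\mathrm{KL}\Big(Q_C\,\Big\|\bigotimes_{G\in\mathcal P}Q_G\Big).\tag{5}$$
By the data processing inequality, $D_{\ell,k}(\gamma)$ is therefore nondecreasing in $\ell$. It is also nondecreasing in $k$, and nonincreasing in $\gamma$.

The populations are *separated at strength* $\gamma$ if $\liminf_{d\to\infty}D_{\ell,k}(\gamma)>0$ for some fixed $\ell$ and $k$. Separation at strength $\infty$ means that the rounded one-dimensional marginals differ on average. Define
$$\Gamma=\sup\{\gamma:\text{ the populations are separated at strength }\gamma\},\tag{6}$$
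with $\Gamma=0$ if there is no such $\gamma$.

We also use Ornstein's distance at precision $\ell$. It is $W_\ell=\min E\,h_\ell(X,Y)$, the minimum being over couplings of $P$ and $Q$.

## 4 Analysis of Discrimination Rules

Our rules are built from one score. Fix $\ell$ and $C$, and let $m(x,y)$ indicate that the roundings of $x$ and $y$ agree throughout $C$. Put
$$s_\ell(C)=\frac1n\sum_i\{m(Z,X_i)-m(Z,Y_i)\}-\frac1{2n(n-1)}\sum_{i\ne i'}\{m(X_i,X_{i'})-m(Y_i,Y_{i'})\}.\tag{7}$$
This is the scale-adjusted centroid statistic of Chan and Hall (2009), applied to indicators of patterns. It satisfies $|s_\ell(C)|\le3/2$. If $Z$ comes from $P$, its mean is $\frac12|P_C-Q_C|_2^2$, where $|\cdot|_2$ is the Euclidean norm. If $Z$ comes from $Q$, its mean is the negative of this.

### 4.1 Rules that use the order

Cut $\{1,\dots,d\}$ into consecutive blocks of length $j$, the last possibly shorter. Let $B_j$ be $d^{-1}$ times the sum of $s_j(C)$ over these blocks. The *block rule* assigns $Z$ to $P$ when $\sum_{j\ge1}2^{-j}B_j>0$, and to $Q$ otherwise. Weighted sums over pattern lengths and precisions were used for stationary series by Ryabko and Ryabko (2010).

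**Theorem 1.** *Under the mixing assumption, the following are equivalent.*

*(a) For some sample sizes $n(d)$, some rule, possibly depending on $P$ and $Q$, is stably perfect.*

*(b) $\liminf_{d\to\infty}W_\ell>0$ for some $\ell$.*

*(c) $\Gamma>0$.*

*(d) The block rule is stably perfect with $n=2$.*

*If these conditions do not hold, the class of all rules fails, whatever the sample size.*

The proof is in Section 5.2.

No single rule can do the same with $n=1$. Let one population be fair coin tossing, and let the other be concentrated on one binary sequence $y$. These satisfy (b). Now choose $y$ by coin tossing, and draw $Z$ from the coin tossing population. The data are three independent fair sequences, whichever label that population carries. By dominated convergence, no rule has error tending to zero for all $y$ and both labellings.

### 4.2 Order-blind rules

An order-blind rule must find useful sets of coordinates for itself. Let $\widehat P_C$ and $\widehat Q_C$ be the empirical laws in the training samples, at precision $j$. Let $\widehat I_j(C)$ be (2) computed from them. Call $C$ *eligible* if
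$$2\le|C|\le j\qquad\text{and}\qquad \widehat I_j(C)\ge\frac{\log d}{n}+\frac1j .\tag{8}$$
Go through the eligible sets in decreasing order of $|\widehat P_C-\widehat Q_C|_2$, breaking ties uniformly at random. Keep each set that is disjoint from those already kept, and call the resulting family $\mathcal F_j$. Put
$$M_j=\frac1d\sum_{t=1}^ds_j(\{t\}),\qquad S_j=\frac1d\sum_{C\in\mathcal F_j}s_j(C).$$
The *cluster rule* assigns $Z$ to $P$ when $\sum_{j\ge1}2^{-j}(M_j+S_j)>0$, and to $Q$ otherwise. It is order-blind, and does not involve $P$, $Q$ or the mixing rate.

**Theorem 2.** *Suppose that the mixing assumption holds. If the populations are separated at strength $\infty$, the cluster rule is stably perfect for any sample sizes $n\ge2$. If they are not, and $n=o(\log d)$, then the class of order-blind rules fails.*

Thus, for stable order-blind classification with fixed $n$, differences in dependence cannot compensate for agreement of the marginals. The next theorem says when those differences become usable. We take $1/\infty=0$ and $1/0=\infty$.

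**Theorem 3.** *Suppose that the mixing assumption holds. If*
$$\liminf_{d\to\infty}\frac n{\log d}>\frac1\Gamma,$$
*then the cluster rule is stably perfect. If*
$$\limsup_{d\to\infty}\frac n{\log d}<\frac1\Gamma,$$
*then the class of order-blind rules fails.*

The positive assertions are proved in Section 5.3, and the negative ones in Section 5.4.

The form of (2) can be understood by counting. The number of ways to assemble a small set from $r$ unrelated parts of the series is of order $d^r$. Such a set imitates a genuine one with probability at most about $e^{-nJ}$, where $J$ is the corresponding numerator in (2). The genuine sets, whose number is of order $d$, outnumber the imitations when $nJ>(r-1)\log d$ for every partition.

### 4.3 Illustrations

*Stationary series.* Suppose that $P$ and $Q$ are the first $d$ coordinates of two fixed stationary $\beta$-mixing series. Define $I(C)$ from (2) and (5) without rounding. Relative entropy is the increasing limit of its values on nested finite partitions that generate the Borel sets, so $I_\ell(C)\uparrow I(C)$. A finite set has a number of disjoint translates proportional to $d$. Hence
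$$\Gamma=\sup\{I(C):\ C\text{ finite, and the two series have different laws on }C\}.\tag{9}$$

*Markov chains.* Suppose in addition that the series are distinct Markov chains with the same marginal law. They differ on $\{1,2\}$. Any set of two or more times can be split into an earlier and a later part. By data processing, the mutual information between those parts is at most that between neighbors. So $\Gamma=I(\{1,2\})$.

For Gaussian first-order autoregressions with standard normal marginals and correlations $\rho_1\neq\rho_2$, the threshold is therefore
$$n=\frac{2\log d}{-\log\{(1-\rho_1^2)(1-\rho_2^2)\}} .$$
For $\rho_1=0$ and $\rho_2=1/2$ this is about $6.95\log d$. If the order is known, two observations per class suffice.

*Interactions of higher order.* Let the coordinates form independent consecutive groups of $k\ge2$ bits. Each group is uniform on the even patterns under $P$, and on the odd patterns under $Q$. A set on which the laws differ contains a whole group, and a set meeting two groups has strength zero. For a single group, every numerator in (2) equals $\log4$. Thus $\Gamma=(\log 4)/(k-1)$. The case $k=2$ is the example of Section 2.

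*The role of mixing.* The mixing condition of Hall, Marron and Neeman is designed to control correlations between pairs of coordinates. Control of boundedly many coordinates at a time would not suffice for Theorem 1. Let $Q$ be uniform on $\{0,1\}^d$. Let $P$ be uniform on a linear code of dimension $\lfloor d/2\rfloor$ whose dual distance tends to infinity. Any fixed number of coordinates are eventually independent fair bits, so $\Gamma=0$. However, only an exponentially small proportion of the cube lies within Hamming distance $d/10$ of the code, so (a) and (b) hold.

## 5 Technical Details

We use two standard results.

*Method of types* (Cover and Thomas, 2006, Chapter 11). Consider $N$ independent draws from a law $R$ on a set of $v$ points. There are at most $(N+1)^v$ possible empirical laws, and each such law $\tau$ occurs with probability at most $\exp\{-N\,\mathrm{KL}(\tau\|R)\}$.

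*Marton's (1986) inequality.* Let $R$ be a product of $L$ laws on finite sets, and let $\nu$ be any law on the same product space. They have a coupling in which the expected number of disagreeing factors is at most $\{L\,\mathrm{KL}(\nu\|R)/2\}^{1/2}$. The case $L=1$ is Pinsker's inequality.

In proving that a rule succeeds, we take $Z$ from $P$. The other case is symmetric.

### 5.1 Blocks, clusters and a law of large numbers

The first lemma is a standard coupling; compare Berbee (1979) and Shields (1979).

**Lemma 1.** *There are numbers $\varepsilon_K\to0$ with the following property. Let $d\ge K$, and cut the coordinates into consecutive blocks of length $K$. A vector $X$ from either population can be coupled to a vector $X^*$ whose blocks are independent and have the same individual laws as those of $X$. The expected proportion of coordinates at which $X$ and $X^*$ differ is at most $\varepsilon_K$.*

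*Proof.* Delete the first $r$ coordinates of each block, and call the remainder its core. Working from left to right, maximally couple the conditional law of each core, given the earlier cores, to its unconditional law. The new cores are independent, and each differs from the original with probability at most $b(r)$. Complete them independently to blocks, using the conditional law of a block given its core. We may take $\varepsilon_K=\min_{0\le r<K}\{b(r)+2r/K\}$. ∎

We call $X^*$ the *starred* version of $X$. Different observations are starred independently.

For a block $B$ and a finite $\gamma>0$, choose a partition $\mathcal P_B$ that minimizes
$$\sum_{C\in\mathcal P}\{H(C)-\gamma\}\tag{10}$$
over all partitions $\mathcal P$ of $B$. Call its parts *clusters*. Splitting a cluster cannot decrease (10), nor can passing to the partition $\{B\}$. Therefore
$$I_\ell(C)\ge\gamma\quad(C\in\mathcal P_B),\qquad \sum_{C\in\mathcal P_B}H(C)-H(B)\le\gamma|B| .\tag{11}$$

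**Lemma 2.** *Fix $\ell$ and $j$, and let $C$ run over consecutive blocks of length $j$. Under any negligible perturbation, with $Z$ from $P$,*
$$\frac1d\sum_Cs_\ell(C)=\frac1{2d}\sum_C|P_C-Q_C|_2^2+o_p(1).$$

*Proof.* For two distinct observations $V$ and $V'$, let $\kappa(V,V')$ be $d^{-1}$ times the number of blocks on which their roundings agree. The left side is a fixed linear combination of four averages of such quantities. Changing one argument changes $\kappa$ by at most the $h_\ell$ distance moved. By (1), the perturbation may be ignored.

Now star both vectors, with $K$ a multiple of $j$. This preserves the mean of $\kappa$, and changes $\kappa$ by at most $2\varepsilon_K$ in $L^1$. The starred quantity has variance $O(K/d)$. Let $d\to\infty$ and then $K\to\infty$. ∎

Finally, for disjoint sets of size at most $j$, at precision $j$, the Cauchy–Schwarz inequality gives
$$\frac1d\sum_C|P_C-Q_C|_2^2\ \ge\ a_j^{-j}\Big(\frac1d\sum_C\|P_C-Q_C\|\Big)^2 .\tag{12}$$

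### 5.2 Derivation for the block rule

We prove Theorem 1. Assume (b). Star both populations with block length $j\ge\ell$, and couple corresponding blocks maximally at precision $j$. This gives
$$W_\ell\le2\varepsilon_j+\frac jd\sum_B\|P_B-Q_B\| .$$
Hence, for some fixed $j$,
$$\liminf_{d\to\infty}\frac1d\sum_B\|P_B-Q_B\|>0 .\tag{13}$$
By Lemma 2 and (12), $B_j$ exceeds a positive constant with probability tending to one. Every other $B_{j'}$ is at least $-o_p(1)$, and all are bounded by $3/2$ in absolute value. This proves (d), which implies (a).

Next, split the blocks in (13) into clusters. By (5), (11) and Pinsker's inequality,
$$\|P_B-Q_B\|\le\sum_{C\in\mathcal P_B}\|P_C-Q_C\|+(2\gamma j)^{1/2}.$$
For small $\gamma>0$, (13) then gives $\liminf D_{j,j}(\gamma)>0$. So (b) implies (c).

Under any coupling, $\|P_C-Q_C\|$ is at most the expected number of disagreements in $C$. Thus $D_{\ell,k}(\gamma)\le W_\ell$, and (c) implies (b).

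If (b) is false, there are $d_1<d_2<\cdots$ with $W_j\le1/j$ in dimension $d_j$. In that dimension, use an optimal coupling to turn a new datum from $P$ into one from $Q$. Leave everything else unchanged. This perturbation is negligible, and in dimension $d_j$ it makes the data independent of the label. Hence all rules fail, and (a) is false. ∎

### 5.3 Derivation for the cluster rule

**Lemma 3.** *Fix $j$. For each $d$, let $\mathcal G$ be a nonrandom, possibly empty, family of disjoint sets with $2\le|C|\le j$ and $I_j(C)\ge n^{-1}\log d+2/j$. Under any negligible perturbation, with $Z$ from $P$,*
$$S_j\ge\frac1{2jd}\sum_{C\in\mathcal G}|P_C-Q_C|_2^2-o_p(1).$$

*Proof.* Work at precision $j$, and write $a=a_j$. Hats refer to the perturbed training data. If $n^{-1}\log d>2\log a$, then (3) shows that both $\mathcal F_j$ and $\mathcal G$ are empty. We may therefore assume that $n\to\infty$. Put
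$$V_j=\frac1d\sum_{C\in\mathcal F_j}|\widehat P_C-\widehat Q_C|_2^2 .$$
We first show that
$$S_j=\tfrac12V_j+o_p(1).\tag{14}$$

On sets of size between 2 and $j$, binding strength is a uniformly continuous function of the two laws. Take $\eta>0$ so small that moving each law by at most $\eta$ changes the strength by at most $1/(2j)$. Choose $K$ with $\varepsilon_K\le\eta^2$, and star the unperturbed observations. There are three kinds of exception to control.

Call a coordinate *dirty* if more than $\eta n/j$ of its $2n$ rounded training entries differ between the starred and perturbed data. By Markov's inequality, the expected number of dirty coordinates is at most $\{2j\eta+o(1)\}d$. On a set of at most $j$ coordinates, none dirty, the starred and perturbed empirical laws are within $\eta$.

Call a set of size at most $j$ *false* if it meets $r\ge2$ blocks, and its starred empirical strength is at least $n^{-1}\log d+1/(2j)$. Its intersections with those blocks are independent in the starred data. For any law $\tau$ with marginals $\tau_G$, and any product law $\bigotimes R_G$,
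$$\mathrm{KL}\Big(\tau\,\Big\|\bigotimes R_G\Big)\ge\mathrm{KL}\Big(\tau\,\Big\|\bigotimes\tau_G\Big).\tag{15}$$
So for a false set, the relative entropies of the two starred empirical laws from their true laws sum to at least $(r-1)\{n^{-1}\log d+1/(2j)\}$. At most $(2^Kd)^r$ sets meet exactly $r$ blocks. By the method of types, the expected number of false sets is at most
$$\sum_{r=2}^j(2^Kd)^r\,(n+1)^{2a^j}\,\big(d\,e^{n/(2j)}\big)^{-(r-1)}=o(d).$$

Call a subset of one block *atypical* if either of its starred empirical laws is further than $\eta$ from the true law. There are at most $2^Kd$ subsets of blocks, and $n\to\infty$. The expected number of atypical sets is therefore $o(d)$.

Discard the members of $\mathcal F_j$ that are false or atypical, or contain a dirty coordinate. Since the family is disjoint, the expected number discarded is at most $\{2j\eta+o(1)\}d$. By (8) and the choice of $\eta$, each remaining set lies in one block. It also satisfies $\|\widehat P_C-P_C\|\le2\eta$.

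Condition on all versions of the training data and on $\mathcal F_j$. For a remaining set, the score evaluated at $Z^*$ has conditional mean
$$\langle P_C,\widehat P_C-\widehat Q_C\rangle-\tfrac12\big(|\widehat P_C|_2^2-|\widehat Q_C|_2^2\big)+O(n^{-1})
=\tfrac12|\widehat P_C-\widehat Q_C|_2^2+O(\eta+n^{-1}).$$
The blocks of $Z^*$ are independent, so the sum of these scores has conditional variance $O(Kd)$. Replacing $Z^*$ by $Z'$ affects at most $d\,h_j(Z^*,Z')$ scores. It follows that $\limsup E|S_j-V_j/2|=O(j\eta)$, with an absolute implied constant. Since $\eta$ is arbitrarily small, (14) holds.

It remains to bound $V_j$ from below. By the law of large numbers, disjointness and (1), all but $o_p(d)$ members of $\mathcal G$ have both perturbed empirical laws within $\eta$ of the truth. These members are eligible. Each of them meets a member of $\mathcal F_j$ with at least as large a value of $|\widehat P_C-\widehat Q_C|_2$. Each member of $\mathcal F_j$ meets at most $j$ of them. Consequently
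$$V_j\ge\frac1{jd}\sum_{C\in\mathcal G}|P_C-Q_C|_2^2-O(\eta)-o_p(1).$$
Let $\eta\to0$ and use (14). ∎

Now suppose that $\liminf n/\log d>1/\Gamma$. The populations are then separated at some strength $\gamma>\limsup n^{-1}\log d$. Choose $j$ so large that $\liminf D_{j,j}(\gamma)>0$, and $\gamma\ge n^{-1}\log d+2/j$ for all large $d$.

Take a family attaining the maximum in (4). Apply Lemma 2, with blocks of length one, to account for its singletons. Apply Lemma 3 to its other members. With (12), this gives
$$M_j+S_j\ge\frac{D_{j,j}(\gamma)^2}{2j\,a_j^{\,j}}-o_p(1).$$
The same lemmas show that every other $M_{j'}+S_{j'}$ is at least $-o_p(1)$. These quantities are uniformly bounded, so their weighted sum is positive with probability tending to one. This proves the first assertion of Theorem 3.

Under separation at strength $\infty$, the family consists of singletons. The argument then needs only $n\ge2$, which proves the first assertion of Theorem 2. ∎

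### 5.4 Derivation of the lower bounds

The plan is to shuffle the coordinates, but to reveal how they are grouped into clusters. We show that the shuffled sample has nearly the entropy it would have if the clusters were independent. It follows that a new datum is nearly independent across clusters, even given the training data.

**Lemma 4.** *Fix $\ell$, $K$ and $0<\gamma<\infty$, and suppose that $\limsup n/\log d<1/\gamma$. Star all the data with block length $K$, and round them to precision $\ell$. A new datum from $P$ can then be altered, in an expected proportion at most $K\,D_{\ell,K}(\gamma)+o(1)$ of its coordinates, so that every order-blind rule has error exactly $1/2$.*

*Proof.* All vectors below are starred and rounded. Write $a=a_\ell$, and let $\mathrm{Ent}$ denote the Shannon entropy of a random variable. Since $a$ and $K$ are fixed, error terms are uniform over blocks.

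Put $N=\lfloor\gamma^{-1}\log d\rfloor$. Then $\log d=\gamma N+O(1)$, and $N-n\ge cN$ for some $c>0$ and all large $d$. Extend the training data to $N$ independent pairs $(X_i,Y_i)$. Regard each pair as a row of $d$ letters from an alphabet of size $a^2$. On a subset $G$ of a block, a row has law $P_G\otimes Q_G$ and entropy $H(G)$.

Let $\pi$ be an independent uniform permutation of the coordinates. Let $R_i$ be the $i$th row after permutation, and put $T_i=(R_1,\dots,R_i)$. Split every block into clusters using (10). Let $L$ be the total number of clusters, so that $d/K\le L\le d$, and put $\Lambda=\sum_CH(C)$.

*Step 1: the revealed information.* Obtain $\widetilde P_C$ by rounding each entry of $NP_C$ up to an integer and normalizing. Define $\widetilde Q_C$ likewise. Then
$$\mathrm{KL}(P_C\|\widetilde P_C)+\mathrm{KL}(Q_C\|\widetilde Q_C)\le2\log(1+a^K/N)=o(1).\tag{16}$$
Give the cluster $C$ the tag $(|C|,\widetilde P_C,\widetilde Q_C)$. There are at most $K(N+1)^{2a^K}=e^{o(N)}$ possible tags.

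List the elements of each cluster in increasing order, and regard its image $\pi(C)$ as an ordered tuple. Let $U$ be the unordered collection of these tuples, each with its tag. Given $U$, the permutation is uniform over the assignments of clusters to tuples that respect tags. If $L_u$ clusters have tag $u$, then
$$\mathrm{Ent}(\pi\mid U)=\sum_u\log L_u!\ \ge\ \log L!-L\,o(N)\ \ge\ \gamma NL-o(Nd).\tag{17}$$

*Step 2: the entropy of the shuffled sample.* We claim that
$$\mathrm{Ent}(T_N\mid U)\ge N\Lambda-o(Nd).\tag{18}$$

Fix a block $B$. A *candidate* for $B$ assigns to its clusters distinct tuples of $U$, of the correct sizes. Reading the assigned columns of $T_N$ gives an empirical law $\tau$ for rows indexed by $B$. Call the candidate *plausible* if $\|\tau-P_B\otimes Q_B\|\le N^{-1/4}$. Let $\mathcal N_B$ be the number of plausible candidates.

The true candidate, $\pi|_B$, is plausible with probability $1-o(1)$. There are at most $d^K$ candidates in all. Conditioning on whether the true one is plausible, and using Jensen's inequality, we obtain
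$$\mathrm{Ent}(\pi|_B\mid T_N,U)\le\log(1+E\mathcal N_B)+o(N).\tag{19}$$

To estimate $E\mathcal N_B$, identify each tuple with the original cluster from which it came. Merge two clusters of $B$ when the candidate takes their tuples from the same original block. This defines a partition $\mathcal Q$ of $B$. At most $K^Kd^{|\mathcal Q|}$ candidates give rise to any one $\mathcal Q$.

For such a candidate, the $N$ rows are independent, and their common law is a product over the parts of $\mathcal Q$. By (15) and uniform continuity of entropy, every plausible empirical law has relative entropy at least
$$\sum_{G\in\mathcal Q}H(G)-H(B)-o(1)$$
from that product. The method of types and $\log d=\gamma N+O(1)$ now give
$$E\mathcal N_B\le\max_{\mathcal Q}\ \exp\Big(N\Big[H(B)-\sum_{G\in\mathcal Q}\{H(G)-\gamma\}\Big]+o(N)\Big).$$
By (10), the square bracket is largest at $\mathcal Q=\mathcal P_B$. Its value there is at least $\gamma$, by comparison with $\{B\}$, so the 1 in (19) is immaterial. Summing (19) over blocks yields
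$$\mathrm{Ent}(\pi\mid T_N,U)\le N\Big\{\sum_BH(B)-\Lambda+\gamma L\Big\}+o(Nd).\tag{20}$$

Since $U$ is a function of $\pi$,
$$\mathrm{Ent}(T_N\mid U)=\mathrm{Ent}(T_N\mid\pi)+\mathrm{Ent}(\pi\mid U)-\mathrm{Ent}(\pi\mid T_N,U).$$
The first term on the right is $N\sum_BH(B)$. Substituting (17) and (20) proves (18).

*Step 3: the law of one more row.* Let $\widetilde P_U$ be the product law that places $\widetilde P_C$ on each tuple $\pi(C)$, and define $\widetilde Q_U$ likewise. Both are determined by $U$. Put
$$\Delta_i=E\,\mathrm{KL}\big(\text{law of }R_i\text{ given }(U,T_{i-1})\ \big\|\ \widetilde P_U\otimes\widetilde Q_U\big)\ \ge0 .$$
Equivalently,
$$\Delta_i=E\{-\log(\widetilde P_U\otimes\widetilde Q_U)(R_i)\}-\mathrm{Ent}(R_i\mid U,T_{i-1}).$$
The first term does not depend on $i$, and equals $\Lambda+o(d)$ by (16). The conditional entropy is nonincreasing in $i$, because the rows are exchangeable given $U$. So $\Delta_i$ is nondecreasing. The chain rule and (18) give $\sum_{i\le N}\Delta_i=o(Nd)$, whence
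$$\Delta_{n+1}\le\frac1{N-n}\sum_{i=1}^N\Delta_i=o(d).\tag{21}$$

Let $\nu_P$ and $\nu_Q$ be the conditional laws, given $(U,T_n)$, of a permuted new datum from $P$ and from $Q$. They are the two marginals of the conditional law of $R_{n+1}$. By (21), both $E\,\mathrm{KL}(\nu_P\|\widetilde P_U)$ and $E\,\mathrm{KL}(\nu_Q\|\widetilde Q_U)$ are $o(d)$.

The reference laws have at most $d$ factors, each involving at most $K$ coordinates. Marton's inequality therefore couples $\nu_P$ to $\widetilde P_U$, and $\nu_Q$ to $\widetilde Q_U$, with $o(d)$ expected disagreements. Coupling $\widetilde P_U$ to $\widetilde Q_U$ one cluster at a time adds at most
$$K\sum_C\|\widetilde P_C-\widetilde Q_C\|\le Kd\,D_{\ell,K}(\gamma)+o(d)$$
expected disagreements, by (11) and (16). Compose the three couplings.

When the new datum comes from $P$, permute it by $\pi$, move it by this coupling from $\nu_P$ to $\nu_Q$, and undo the permutation. When it comes from $Q$, leave it unchanged. After permutation by $\pi$, the training data and new datum now have the same joint law under both labels. An order-blind rule is unaffected by $\pi$, so its error is $1/2$. ∎

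Suppose now that $\limsup n/\log d<1/\Gamma$. Choose a finite $\gamma>\Gamma$ with $\limsup n/\log d<1/\gamma$. The populations are not separated at strength $\gamma$. Since $D_{j,j}(\gamma)$ is nondecreasing in $j$, there is one subsequence of dimensions along which it tends to zero for every fixed $j$.

On that subsequence, apply Lemma 4 with $\ell=K=j$. Each vector moves an expected $h_j$ distance at most $\varepsilon_j+o(1)$. Let $j=j(d)$ tend to infinity sufficiently slowly, and make no perturbation in other dimensions. The resulting perturbation is negligible, and its effect on the training data does not involve $Z$. This completes the proof of Theorem 3.

For Theorem 2, use at stage $j$ a finite strength $\gamma_j>2\log a_j$. Lemma 4 applies because $n=o(\log d)$. By (3), $D_{j,j}(\gamma_j)=D_{j,j}(\infty)$. If the populations are not separated at strength $\infty$, the same subsequence argument shows that order-blind rules fail. ∎

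## 6 Summary and Conclusions

For uniformly $\beta$-mixing populations with equal training sizes, stably perfect classification is possible exactly when Ornstein's distance, at some precision, stays away from zero. If the order of the coordinates is available, two observations per class are then enough.

If the order is ignored, a fixed sample is enough exactly when the marginals differ on average. Otherwise the sample must be large enough to distinguish dependent sets of coordinates from chance imitations. This happens at $n=\Gamma^{-1}\log d$. The cluster rule attains the threshold, and knowledge of the populations does not allow an order-blind rule to lower it.

The theorems do not cover the boundary case $n\sim\Gamma^{-1}\log d$. The lower bounds rely on stability, and so do not restrict rules that succeed through effects which $o(d)$ altered coordinates would erase. Also, the $j$th term of the cluster rule examines about $d^j$ sets. The proofs allow the sum over $j$ to be truncated at any point tending to infinity, but they do not determine the least computation needed to reach the threshold.
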